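# On the Hardness of Seating Equal-Size Groups in Rectangular Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite matching with separation has constant-factor approximations for equal-size groups on a path and for individuals on a grid. We show that these guarantees do not combine when groups of $g$ spectators request rectangular blocks of $g$ seats and the shapes may differ between groups. If $g$ is part of the input, every constant ratio is NP-hard, and a ratio of $o(\log\log g/\log\log\log g)$ would give quasi-polynomial-time algorithms for NP. This is tight up to a fixed power: we give a randomized $O((\log\log g)^4)$-approximation. For constant $g$, the best ratio tends to $e/(e-1)$ along suitable values of $g$, unless P $=$ NP. All results hold for every fixed norm and fixed separation.

## 1 Introduction

In *maximum bipartite matching with separation*, one side of a bipartite graph is arranged on a path or a grid, and we seek a largest matching whose vertices on that side are far apart. Manurangsi, Segal-Halevi, and Suksompong [MSS23] introduced the problem, with theater seating as a running example. They proved APX-hardness, a ratio below 2 on paths, and a constant ratio on grids for every norm. Their algorithm for paths keeps its ratio when spectators come in groups of a common size $g$, each needing $g$ consecutive seats.

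A theater has both a grid and groups. On a grid, a block of $g$ seats can have several shapes: one group may want a single row, and another several short rows. Does a constant ratio survive when each group lists the rectangular blocks of $g$ seats that it accepts?

We show that it does not, and we determine the answer up to a fixed power. Fix any norm and any separation.

- When $g$ is part of the input, every constant ratio is NP-hard, even if each group accepts only one shape. No polynomial-time algorithm has ratio $o(\log\log g/\log\log\log g)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$ (Corollary 10).
- A randomized polynomial-time algorithm has ratio $O((\log\log g)^4)$ (Theorem 11).
- For every constant $g$, the ratio $e/(e-1)+\varepsilon$ is achievable. No constant below $e/(e-1)$ works for all constant $g$ unless P $=$ NP (Theorems 4 and 8).

The lower bounds need many shapes across the groups, and they do not apply to individual spectators. With at most $k$ shapes, for a large constant $k$, our bounds are $\Omega(\log k/\log\log k)$ and $O(\log^4k)$.

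On a path, group seating is a case of job interval selection, which has an $(e/(e-1)+\varepsilon)$-approximation even for unequal sizes [COR06]. On a grid, if each group accepts one block and the separation is zero, it is a case of Maximum Independent Set of Rectangles, which has a constant-factor approximation [Mit21]. Lists of alternatives are known there as *bag constraints*. Grandoni, Ingala, and Uniyal [GIU15] obtained an $O(\log n/\log\log n)$-approximation for $n$ rectangles with bag constraints. We know of no published result that excludes a constant ratio, even with arbitrary areas and weights.

## 2 Preliminaries

Fix a norm $\mu$ on $\mathbb R^2$ and a separation $s\ge0$, and write $[t]=\{1,\dots,t\}$. An instance consists of an explicitly given grid of seats, an integer $g$, and a set of groups. Each group has a list of acceptable *blocks*, which are axis-parallel rectangles of exactly $g$ seats. The *shape* of a block is its pair of side lengths.

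A *seating* gives acceptable blocks to some of the groups so that seats of different groups are at $\mu$-distance greater than $s$. The goal is to seat as many groups as possible. The case $g=1$ is the grid problem of [MSS23].

Let $\sigma$ be a positive integer such that $\|x\|_\infty>\sigma$ implies $\mu(x)>s$. Hidden constants may depend on $\sigma$. Two rectangles or intervals *overlap* if their interiors meet. We use the following tools from earlier work.

**Label Cover.** An instance consists of a simple biregular bipartite graph $(V,V',E)$, alphabets $\mathbb Z_R$ and $\Sigma$, and a map $\pi_{vw}:\mathbb Z_R\to\Sigma$ for each edge $vw$. A labeling of $V$ by $\mathbb Z_R$ and of $V'$ by $\Sigma$ satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$.

**Theorem 1** ([ALMSS98, Raz98]; see [Fei98]). *Given $\delta\in(0,1/2)$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\log(1/\delta))}$ a Label Cover instance with $R\ge3$ whose degrees and alphabet sizes are $\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction.*

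**Maximum Coverage.** We need Feige's hardness of coverage [Fei98] for all budgets at once. We include the standard proof to make the parameters explicit.

**Lemma 2.** *Given $\eta\in(0,1/2)$ and a formula of size $N$, one can construct sets $S_{v,\ell}\subseteq U$, for $v\in V$ and $\ell\in\mathbb Z_R$, each of size $|U|/n$, where $n=|V|$, such that:*

- *(YES) If the formula is satisfiable, there are labels $\ell_v$ with $\bigcup_vS_{v,\ell_v}=U$.*
- *(NO) Otherwise, for every $\beta\ge0$, any $\beta n$ of the sets cover at most a $1-e^{-\beta}+\eta$ fraction of $U$.*

*Here $3\le R\le\eta^{-O(1)}$. The set sizes and the number of sets containing any element are at most $D=2^{\eta^{-O(1)}}$. The construction takes time $N^{O(\log(1/\eta))}D^{O(1)}$.*

*Proof.* Apply Theorem 1 with $\delta=\eta^4/4$. Let $d$ be the degree on $V'$, and number the neighbors of each $w\in V'$ by $[d]$. Put $U=V'\times[d]^\Sigma$. Let $S_{v,\ell}$ contain $(w,z)$ if $w$ is adjacent to $v$ and $z(\pi_{vw}(\ell))$ is the number of $v$ at $w$. The size bounds and the YES case follow directly.

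In the NO case, choose $\beta n$ pairs $(v,\ell)$. We may assume $\beta\le1/\eta$, since otherwise the claimed bound is at least 1. Let $x_{w,b}$ be the fraction of neighbors of $w$ having a chosen label that projects to $b$. Put $y_w=\sum_bx_{w,b}$ and $\xi_w=\max_bx_{w,b}$. The uncovered fraction of $\{w\}\times[d]^\Sigma$ is
$$\prod_b(1-x_{w,b})\ge e^{-y_w}-\xi_w .$$
Indeed, if $\xi_w<1$, the product is at least $q=e^{-y_w/(1-\xi_w)}$, and $e^{-y_w}=q^{1-\xi_w}\le q+\xi_w$.

At most a $\beta\sqrt\delta$ fraction of $V$ has more than $1/\sqrt\delta$ chosen labels. Give each other vertex a random chosen label, if it has one, and give $w$ a label attaining $\xi_w$. In expectation, this satisfies at least a $\sqrt\delta\,(\mathbb E_w\xi_w-\beta\sqrt\delta)$ fraction of the edges. Hence $\mathbb E_w\xi_w\le(\beta+1)\sqrt\delta\le\eta$. Since $\mathbb E_wy_w\le\beta$, Jensen's inequality finishes the proof. ∎

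**Inner products.** The next bound is Lindsey's lemma over $\mathbb F_P$ (see, e.g., [CG88] for the binary case). It follows by expanding in additive characters, since each nontrivial character sum over $I\times J$ has absolute value at most $\sqrt{|I||J|L}$.

**Lemma 3.** *Let $P$ be prime and $L=P^4$. For $I,J\subseteq\mathbb F_P^4$ and $b\in\mathbb F_P$, the number of $(x,y)\in I\times J$ with $\langle x,y\rangle=b$ differs from $|I||J|/P$ by at most $L^2/P^2$.*

## 3 Fixed Group Size

### 3.1 Hardness

We begin with constant $g$. The construction is developed in enough generality to be iterated in Section 4.

**Theorem 4.** *For every $\varepsilon>0$, there is a constant $g$ for which it is NP-hard to distinguish between the following cases:*

- *(YES) All groups can be seated.*
- *(NO) At most a $1-1/e+\varepsilon$ fraction of the groups can be seated.*

**Crossing families.** Divide each rectangle of a finite family into $K\times K$ equal cells, where $K\ge2$. The family is *$K$-crossing* if any two overlapping members can be named $F$ (the *wider*) and $F'$ (the *taller*) so that:

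- the $x$-range of $F'$ lies within that of one column of $F$;
- the $y$-range of $F$ lies within that of one row of $F'$.

A *strip* is a set $Z=X\times[0,1]$ or $Z=[0,1]\times X$, where $X\subseteq[0,1]$ is a finite union of closed intervals. We write $|Z|$ for its area.

**Lemma 5.** *Take a $K$-crossing family in the unit square and a maximal set of non-overlapping cells contained in a strip $Z$. In each member of the family, the chosen cells form a union of rows or a union of columns.*

*Proof.* By symmetry, let $Z=X\times[0,1]$. A cell of a member $F$ is unchosen exactly when it is not contained in $Z$ or it overlaps a chosen cell of another member. The first condition excludes whole columns. A chosen cell of a taller member that overlaps $F$ spans the height of $F$ and excludes exactly one column. A chosen cell of a wider member that overlaps $F$ spans its width and excludes exactly one row.

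Suppose that a cell of the last kind exists. Then the $x$-range of $F$ lies in $X$. Also, no chosen cell of a taller member overlaps $F$, since the two cells would overlap each other. Thus only rows are excluded. If no cell of the last kind exists, only columns are excluded. ∎

**Layouts.** We first let a rectangle serve many groups at once, and call these groups *colors*. Fix $L\ge2$. A *layout* consists of:

- an $L$-crossing family of equal-area rectangles in the unit square, called *patches*;
- a finite set $\Omega$, and a subset $\Omega_E$ for each patch $E$.

The cells of the patches are called *tiles*. The colors are the elements of $\Omega\times[L]^2$. The tile in position $(x,y)$ of $E$ carries the colors $(\omega,x,y)$ with $\omega\in\Omega_E$.

A layout has *resolution* $K$ if all tile corners have coordinates that are multiples of $1/K$. It has *degree* $\Delta$ if every $\Omega_E$ has at most $\Delta$ elements and every $\omega$ belongs to at most $\Delta$ of these sets.

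A *packing* is a set of non-overlapping tiles, and its *value* is the fraction of colors that it carries. A layout is *full* if some packing has value 1. It is *$\varepsilon$-bounded* if, for every strip $Z$, every packing inside $Z$ has value at most $\varepsilon|Z|$. The *trivial layout* has the unit square as its only patch and $|\Omega|=|\Omega_E|=1$. It is full and 1-bounded, with resolution $L$ and degree 1.

The next lemma turns a layout into a seating instance.

**Lemma 6.** *Consider a layout of degree $\Delta$, with $L=P^4$ for a prime $P\ge\Delta^2$. Suppose that stretching the axes by given integer factors gives all tiles integer corners and area $g_0$. In time polynomial in these factors and the size of the layout, one can construct an instance with $g=(2\sigma(g_0-1)+1)^2g_0$ such that:*

- *if the layout is full, all groups can be seated;*
- *if every packing has value at most $\varepsilon\le1$, at most an $\varepsilon+6/P$ fraction can be seated.*

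*The groups are some of the colors. The blocks of a group correspond to the tiles carrying it, and tiles of equal shape give blocks of equal shape.*

*Proof.* Each $\omega$ shares a patch with fewer than $P$ other elements. We can therefore greedily find a map $\varphi:\Omega\to\mathbb F_P$ that is injective on every $\Omega_E$. Identify $[L]$ with $\mathbb F_P^4$. The groups are the colors $(\omega,x,y)$ with $\langle x,y\rangle=\varphi(\omega)$, so each tile carries at most one group.

Put $M=2\sigma g_0+1$. Replace the stretched tile $[i,i+w]\times[j,j+w']$ by the block
$$\{Mi+\sigma w+1,\dots,M(i+w)-\sigma w\}\times\{Mj+\sigma w'+1,\dots,M(j+w')-\sigma w'\}.$$
It has $(M-2\sigma)^2g_0=g$ seats. Non-overlapping tiles give blocks at $\ell_\infty$-distance greater than $\sigma$. Overlapping tiles share a unit square, say with lower-left corner $(i',j')$. Since $w,w'\le g_0$, both blocks then contain the seat $(Mi'+\sigma g_0+1,\,Mj'+\sigma g_0+1)$. Thus seatings correspond to packings of tiles that carry groups, which proves the first claim.

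For the second claim, extend the packing of a seating to a maximal packing of all tiles. By Lemma 5, for each $\omega$, the positions $(x,y)$ for which $(\omega,x,y)$ is not carried form a product set $I_\omega\times J_\omega$. Apply Lemma 3 to this set and to $[L]^2$. There are at least $L^2/P-L^2/P^2$ groups with first coordinate $\omega$, and at most
$$\frac{L^2-|I_\omega||J_\omega|}{P}+\frac{2L^2}{P^2}$$
of them are carried. Summing over $\omega$ shows that the seated fraction is at most $(\varepsilon+2/P)/(1-1/P)\le\varepsilon+6/P$. ∎

**Towers.** Take the set system of Lemma 2 and an *inner* layout of resolution $K$ and degree $\Delta$. We construct a *tower* over it as follows.

- Cut the unit square into $nR$ congruent *panels*, indexed by $(v,r)\in V\times\mathbb Z_R$. They lie above one another in a *vertical* tower and side by side in a *horizontal* tower.
- For each $t\in\{0,\dots,R-1\}$, divide every panel into $K^t$ columns and $K^{R-1-t}$ rows. The resulting rectangles are its *frames of type $t$*. A *position* $p$ specifies a type $t(p)$, a column and a row, so it identifies one frame in each panel.
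- Stretch a copy of the inner layout onto every frame.
- The new ground set is $\{\text{positions}\}\times U\times\Omega$. The copy of patch $E$ in frame $p$ of panel $(v,r)$ receives the subset $\{p\}\times S_{v,r+t(p)}\times\Omega_E$.

A color of the tower is thus a triple $(p,u,c)$, where $u\in U$ and $c$ is an inner color.

The frames have equal areas and are $K$-crossing, the smaller type being wider. The grid lines of a patch lie on the $K\times K$ grid of its frame, so overlapping patches from different frames satisfy the $L$-crossing condition. Within a frame, the condition is inherited. Hence the tower is a layout of degree $D\Delta$.

Given a packing of the tower, let $n\beta(p,c)$ be the number of panels whose frame $p$ contributes a tile with inner color $c$ to the packing. In the NO case, Lemma 2 bounds the value of the packing by
$$\mathbb E_{p,c}\ \min\{\beta(p,c),\ 1-e^{-\beta(p,c)}+\eta\},\tag{1}$$
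where $p$ and $c$ are uniformly random.

**Lemma 7.** *(a) In the YES case, a tower over a full layout is full.*

*(b) If the inner layout is $\varepsilon$-bounded, every packing of the tower inside a strip $Z$ satisfies $\mathbb E_{p,c}\,\beta(p,c)\le\varepsilon|Z|$.*

*Proof.* (a) In panel $(v,r)$, use an inner packing of value 1 in every frame of type $\ell_v-r$. Given a color $(p,u,c)$, choose $v$ with $u\in S_{v,\ell_v}$. The color is carried in panel $(v,\ell_v-t(p))$.

(b) Each tile of the packing is a union of cells of its frame. Extend these cells to a maximal non-overlapping set of frame cells inside $Z$. By Lemma 5, the chosen cells of each frame $F$ form a strip $Z_F$ when $F$ is rescaled to the unit square. The inner packing in $F$ therefore has value $\operatorname{val}(F)\le\varepsilon|Z_F|$. There are $RK^{R-1}$ positions, and each frame has area $1/(nRK^{R-1})$. Hence
$$\mathbb E_{p,c}\,\beta(p,c)=\sum_F\operatorname{area}(F)\operatorname{val}(F)\le\varepsilon\sum_F\operatorname{area}(F)\,|Z_F|\le\varepsilon|Z|.\qquad∎$$

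*Proof of Theorem 4.* Assume $\varepsilon<1/e$. Take $\eta=\varepsilon/2$, a prime $P\ge\max\{D^2,12/\varepsilon\}$, and $L=P^4$. Build a vertical tower over the trivial layout. Stretching each panel to a square of side $L^R$ gives all tiles integer corners and the constant area $L^{R-1}$. Apply Lemma 6.

**(Completeness)** In the YES case, the tower is full by Lemma 7(a), so all groups can be seated.

**(Soundness)** In the NO case, Lemma 7(b) gives $\mathbb E\beta\le1$. By (1) and concavity, every packing has value at most $1-1/e+\eta$. Lemma 6 adds at most $\varepsilon/2$. ∎

### 3.2 Approximation algorithm

The constant in Theorem 4 is tight. This follows from two known methods: shifting [HM85], and independent rounding of a configuration LP as in [COR06].

**Theorem 8.** *For every fixed $g$ and $\varepsilon>0$, there is a polynomial-time $(e/(e-1)+\varepsilon)$-approximation algorithm.*

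*Proof.* Partition the grid into $M\times M$ squares, where $M$ is a large constant. Keep only the blocks that lie in one square and avoid its last $\sigma$ rows and columns. Blocks in different squares are then compatible. One of the $M^2$ shifts of the partition loses at most a $2(g+\sigma)/M$ fraction of an optimal seating, and we try them all.

Each square has polynomially many seatings. By linear programming, choose a distribution over them for each square so as to maximize the expected total size, subject to each group being used at most once in expectation. Sample the squares independently, and keep one block for each group that appears. A group with expected usage $y\le1$ is seated with probability at least $1-e^{-y}\ge(1-1/e)y$. The method of conditional expectations makes this deterministic. ∎

## 4 Unbounded Group Size

### 4.1 Hardness

We now place towers inside towers. Our model is the recursion of Halperin and Krauthgamer [HK03] for Group Steiner Tree, in which $h$ nested coverage instances reduce the covered fraction to $O(1/h)$.

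Rectangles pose an additional difficulty. A packing need not choose one type in each panel, and it can use thin strips of frames of many types. Such a strip may meet only a few panels of an inner tower and so escape the loss in Lemma 2. We handle this by arranging towers so that every strip runs along a tower for half of its area.

**Theorem 9.** *Given $h\ge2$ and a 3SAT formula of size $N$, one can construct in time $N^{h^{O(h)}}$ an instance with $h^{O(h)}$ shapes, in which each group accepts only one shape, such that:*

- *(YES) If the formula is satisfiable, all groups can be seated.*
- *(NO) Otherwise, at most a $42/h$ fraction of the groups can be seated.*

*Proof.* Apply Lemma 2 with $\eta=(36+h)^{-2}$. Let $P$ be the smallest prime that is at least $\max\{D^{2h},36+h\}$, and put $L=P^4$.

Let $\mathcal L_0$ be the trivial layout. To obtain $\mathcal L_{j+1}$, place vertical towers over $\mathcal L_j$ in the lower-left and upper-right quadrants of the unit square, and horizontal towers over $\mathcal L_j$ in the other two. Give the four towers disjoint ground sets. The output is the instance that Lemma 6 produces from $\mathcal L_h$, with both axes stretched by its resolution.

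The layout $\mathcal L_h$ has degree $D^h$ and at most $(2R)^h=h^{O(h)}$ shapes. By induction, all tiles carrying a given color have the same shape. The resolutions satisfy $K_0=L$ and $K_{j+1}=2nRK_j^R$, so
$$K_h\le(2nRL)^{R^h}\le N^{h^{O(h)}}.$$
Step $j$ multiplies the number of tiles by $2RK_{j+1}/K_j$ and the number of colors by at most $2DK_{j+1}/K_j$. This gives the stated running time.

**(Completeness)** In the YES case, every $\mathcal L_j$ is full by Lemma 7(a).

**(Soundness)** Put $\varepsilon_j=36/(36+j)$. In the NO case, we prove two statements by induction on $j$:

1. $\mathcal L_j$ is $\varepsilon_j$-bounded.
2. For every strip $Z$, all tiles of $\mathcal L_j$ contained in $Z$ together carry at most a $2R|Z|$ fraction of the colors.

Both hold for $j=0$. Assume them for $j$, and consider one tower over $\mathcal L_j$, rescaled to the unit square, together with a strip $Z$. Call $(p,c)$ *usable* in a panel if frame $p$ of that panel has a tile with inner color $c$ that is contained in $Z$.

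*Claim. If $Z$ occupies a fraction $z$ of a panel, then at most a $3z$ fraction of the pairs $(p,c)$ are usable there.*

Rescale the panel to the unit square. By symmetry, assume that $Z$ meets it in $X\times[0,1]$. For each $x$-range $I$ of a frame, divide $I$ into $K_j$ equal parts, and let $I^*$ be the union of the parts contained in $X$.

A fraction $|I|/R$ of the positions have $x$-range $I$. At each of them, Statement 2 bounds the usable fraction of inner colors by $2R|I^*|/|I|$. If $I^*=I$, we use the bound 1 instead. The usable fraction of pairs is therefore at most
$$\frac1R\sum_{I:\,I^*=I}|I|\;+\;2\sum_{I:\,I^*\ne I}|I^*|.$$
Each type contributes at most $z$ to the first sum. The sets $I^*$ in the second sum do not overlap. Indeed, if $I'$ has larger type than $I$ and overlaps $I^*$, then $I'\subseteq I^*\subseteq X$, so $I'$ belongs to the first sum. Thus the second sum is at most $z$, which proves the claim.

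We distinguish two cases.

*The strip runs along the tower.* This means that the tower is vertical and $Z=X\times[0,1]$, or horizontal and $Z=[0,1]\times X$. All panels then have the same usable pairs. These form a fraction $y\le3|Z|$ of all pairs, so the tiles inside $Z$ carry at most a $3|Z|$ fraction of the colors.

For a packing inside $Z$, the function $\beta$ vanishes on unusable pairs, and $\mathbb E\beta\le\varepsilon_j|Z|$ by Lemma 7(b). The value is zero if $y=0$. Otherwise, (1) and concavity bound it by
$$y\left(1-e^{-\mathbb E\beta/y}+\eta\right)\le3|Z|\left(1-e^{-\varepsilon_j/3}+\eta\right)\le\left(\varepsilon_j-\frac{\varepsilon_j^2}{9}+3\eta\right)|Z|.$$
Here we used that $y(1-e^{-b/y})$ is nondecreasing in $y$ and in $b$, and that $1-e^{-x}\le x-x^2/3$ on $[0,1]$.

*The strip runs across the tower.* By (1) and Lemma 7(b), a packing inside $Z$ has value at most $\varepsilon_j|Z|$. The fractions of the panels occupied by $Z$ sum to $nR|Z|$. A pair $(p,c)$ that is usable in one panel accounts for a $1/n$ fraction of the colors $(p,\cdot,c)$. By the claim, the tiles inside $Z$ carry at most a $3R|Z|$ fraction of the colors.

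Now take a strip $Z=X\times[0,1]$ in $\mathcal L_{j+1}$; the other direction is symmetric. It has the same trace in the two left quadrants, and it runs along one of their towers and across the other. The same holds on the right. Averaging the four bounds shows that a packing inside $Z$ has value at most
$$\left(\varepsilon_j-\frac{\varepsilon_j^2}{18}+\frac{3\eta}{2}\right)|Z|\le\left(\varepsilon_j-\frac{\varepsilon_j^2}{36}\right)|Z|\le\varepsilon_{j+1}|Z|.$$
Likewise, the tiles inside $Z$ carry a fraction of at most $\frac{3+3R}{2}|Z|\le2R|Z|$ of the colors, since $R\ge3$. This completes the induction.

Taking $Z$ to be the whole square, Lemma 6 bounds the seated fraction by $\varepsilon_h+6/P\le42/h$. ∎

**Corollary 10.** *Let $g$ be part of the input.*

*(a) For every sufficiently large constant $k$, it is NP-hard to approximate instances with at most $k$ shapes within $c\log k/\log\log k$, where $c>0$ is an absolute constant. In particular, every constant ratio is NP-hard.*

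*(b) No deterministic polynomial-time algorithm has ratio $o(\log\log g/\log\log\log g)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$. The same holds for randomized algorithms, with $\mathrm{BPTIME}$ in place of $\mathrm{DTIME}$.*

*Proof.* For (a), take $h=\Theta(\log k/\log\log k)$ in Theorem 9. For (b), take $h=\lfloor c'\log\log N/\log\log\log N\rfloor$ with $c'$ small enough that the reduction takes time $N^{O(\log N)}$. Then $g\le N^{O(\log N)}$, so the assumed ratio is $o(h)$ and distinguishes the two cases. ∎

### 4.2 Approximation algorithm

We next show that Corollary 10 cannot be strengthened by more than a fixed power.

**Theorem 11.** *Let $g$ be part of the input. There is a randomized polynomial-time algorithm that, on instances with $k$ shapes, has expected approximation ratio $O((1+\log\min\{k,\log_2g+2\})^4)$.*

The algorithm builds a shallow tree that represents a large part of an optimal seating, and then rounds a linear program on that tree.

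**Removing the separation.** It suffices to treat $s=0$. If two disjoint blocks are within $\ell_\infty$-distance $\sigma$, then a corner seat of one is within distance $\sigma$ of the other. Hence $m$ disjoint blocks form at most $4(2\sigma+1)^2m$ close pairs, and we can greedily keep a constant fraction of them with no close pair. From now on, seats are unit squares and blocks only have to be non-overlapping.

**Classes and bars.** Put $q=\lceil\log_2g\rceil$. To a block with height in $[2^j,2^{j+1})$, assign the dimensions $2^{q-j+3}\times2^{j+3}$. Each side of the block is more than $1/32$ and at most $1/4$ of the corresponding dimension. List the dimensions that occur as $W_t\times H_t$ for $t\in[\kappa]$, with $W_t$ decreasing and $H_t$ increasing. We call $t$ the *class* of the block. Note that $\kappa\le\min\{k,q+1\}$.

A *$(t,t')$-cell* is a cell of the grid with mesh $W_t\times H_{t'}$, where all these grids have a common origin. If the origin is a uniformly random integer point of $[0,2^{q+3})^2$, a block of class $t$ lies in one $(t,t)$-cell with probability at least $9/16$. We try all $O(g^2)$ origins and discard the blocks that do not fit. This loses a factor of at most 2.

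Split $[\kappa]$ recursively into halves. Each class $t$ lies in a chain of intervals $[\kappa]=J_1(t)\supset J_2(t)\supset\dots\supset\{t\}$ of length at most $\lambda:=\lceil\log_2\kappa\rceil+1$. Write $J^-$ and $J^+$ for the lower and upper halves of $J$. If $J$ is a singleton, put $J^-=J$ and $J^+=\emptyset$. With $\tau=\max J^-$, we use the following terms.

- The *$J$-cells* are the $(\tau,\tau)$-cells. They form the *$J$-rows* and *$J$-columns*.
- The *horizontal $J$-bars* are the $(t,\tau)$-cells with $t\in J^-$.
- The *vertical $J$-bars* are the $(\tau,t)$-cells with $t\in J^+$.

Two $J$-bars of the same orientation are nested or non-overlapping. A block of class $t\in J$ lies in a $(t,\tau)$-cell if $t\in J^-$, and in a $(\tau,t)$-cell if $t\in J^+$. We call this cell its *own* $J$-bar.

**Addresses.** Fix $\ell\in[\lambda]$. A *horizontal address of level $\ell$* is a sequence $(Q_1,\dots,Q_\ell,(\rho,a))$ with the following properties.

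- The block $\rho$ is acceptable to group $a$, and its class $t$ lies in $J_\ell(t)^-$.
- For $j<\ell$, the entry $Q_j$ is a $J_j(t)$-bar that contains the own $J_j(t)$-bar of $\rho$ and has the same orientation.
- The entry $Q_\ell$ is a rectangle containing $\rho$. Its $y$-range is that of a $J_\ell(t)$-row, and its $x$-range is an integer interval within that of the seat grid.

Two last entries are *compatible* if the $y$-ranges of their blocks do not overlap. Two other entries are compatible if they do not overlap. A set of addresses is *consistent* if any two of them are compatible at the first entry where they differ. The blocks of a consistent set do not overlap. *Vertical addresses* are defined by exchanging the axes and using $J^+$.

Since $\kappa^\lambda=2^{O((\log\log g)^2)}$, there are polynomially many addresses.

**Lemma 12.** *For every seating of $m$ groups, there are a level and an orientation for which $\Omega(m/\lambda^2)$ of its block–group pairs have a consistent set of addresses.*

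*Proof.* All blocks in this proof belong to the seating. A $J$-cell is *horizontally crossed* if some block with class in $J^-$ lies in its row and spans its width. It is *vertically crossed* if some block with class in $J^+$ lies in its column and spans its height. No cell is both, since the two blocks would overlap.

A block is *safe at $J$* if all $J$-cells of its own $J$-bar are crossed in the direction of that bar. No block is safe at a singleton, because a block of class $t$ is narrower than $W_t$. Sort the blocks by the first index $\ell$ at which they are unsafe in their chain, and by the orientation of their own bar there. Keep the largest part, which has at least $m/(2\lambda)$ blocks. By symmetry, assume that its orientation is horizontal. Crossed cells remain defined by the original seating.

For $j<\ell$, let $Q_j$ be the largest permitted bar whose cells are all crossed in its direction. For a fixed $J$, two such bars are equal or non-overlapping. For equal orientations this follows from maximality, and for opposite orientations it holds because no cell is crossed both ways.

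It remains to choose $Q_\ell$. Fix an interval $J$ at level $\ell$ and a $J$-row. List the cells of the row that are not horizontally crossed from left to right as $(C_i)_{i\in\mathbb Z}$. Let *span $i$* run from the left side of $C_i$ to the right side of $C_{i+1}$. Distinct spans of equal parity do not overlap.

Consider a kept block $\rho$ in this row, of class $t\in J^-$. Assign it to the largest $i$ for which $C_i$ begins no later than $\rho$. Since $\rho$ does not cross $C_{i+1}$, it lies in span $i$. Since $\rho$ is unsafe, its own bar contains some $C_{i'}$, and therefore contains an end of span $i$. Thus all of $\rho$ is within horizontal distance $W_t$ of that end. As $\rho$ is wider than $W_t/32$, the interior of its $x$-range contains a point at distance $rW_t/32$ from that end, for some $r\in[32]$.

Over all classes and both ends, this gives at most $64\kappa$ points per span. Number them $1,2,\dots$ from left to right, and let the *rank* of a point be the exponent of 2 in its number. Assign each block the point of highest rank in the interior of its $x$-range. (This is the median-splitting idea of [AKS98].) In each row, keep the blocks with the most common combination of rank and span parity. This retains at least a $1/(2(\lambda+6))$ fraction.

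For the blocks sharing a span and a point, let $Q_\ell$ have the hull of their $x$-ranges as its $x$-range. One vertical line passes through the interiors of all these blocks, so their $y$-ranges do not overlap. Between two points of equal rank in a span lies a point of higher rank, which separates their hulls. Hence distinct rectangles $Q_\ell$ for the same $J$ do not overlap.

Finally, the orientations of $Q_1,\dots,Q_{j-1}$ determine $J_j$. Addresses that first differ at entry $j\le\ell$ therefore use the same interval there, so the set is consistent. ∎

Fix a level and an orientation, and form the tree whose nodes are the prefixes of addresses. Identify each non-root node with its last entry. For a leaf, use the interval that defines compatibility.

The next lemma samples the children of a node. Its loss on bars is only $1+2/\lambda$, which matters because a path in the tree can contain $\lambda-1$ bars.

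**Lemma 13.** *Give the children of a node weights $p_Q\ge0$ such that every point is interior to children of total weight at most 1. One can sample pairwise compatible children so that:*

- *each $Q$ is chosen with probability $p_Q/(1+2/\lambda)$ if the children are bars, and with probability between $p_Q/4$ and $p_Q$ otherwise;*
- *distinct $Q,Q'$ are both chosen with probability at most $4\lambda p_Qp_{Q'}$.*

*Proof.* At the last two depths, the children are intervals on a line, or on several disjoint rows or columns. Mark each independently with probability $p_Q/2$. Choose a marked interval unless it overlaps a marked interval that precedes it in a fixed order by left endpoints. Its overlapping predecessors have total weight at most 1, so both properties hold.

Suppose now that the children are bars. The bars of each orientation form a forest under inclusion. Let $b_Q$ be the total weight of the proper ancestors of $Q$ in its forest, and put $\psi(x)=\min\{1,\max\{0,\lambda x\}\}$.

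Draw $\theta$ uniformly from $[0,1+2/\lambda]$. Visit each horizontal root independently with probability $\psi(\theta)^2$. Choose a visited bar $Q$ with probability
$$1-\frac{\psi(\theta-b_Q-p_Q)^2}{\psi(\theta-b_Q)^2},$$
and otherwise visit all its children in the forest. Treat the vertical bars in the same way, with fresh coins and with $1+2/\lambda-\theta$ in place of $\theta$.

Given its parameter $x$, a bar $Q$ is visited with probability $\psi(x-b_Q)^2$ and chosen with probability
$$f_Q(x)=\psi(x-b_Q)^2-\psi(x-b_Q-p_Q)^2.$$
This function vanishes outside $(b_Q,\,b_Q+p_Q+1/\lambda)$ and has integral $p_Q$, which gives the first property.

Nested bars of the same orientation are never both chosen. If a horizontal $Q$ overlaps a vertical $Q'$, then $b_Q+p_Q+b_{Q'}+p_{Q'}\le1$. Choosing both would force their parameters to sum to less than $1+2/\lambda$, which is impossible. Hence the chosen bars are compatible.

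For the second property, put $r_Q(x)=2(\psi(x-b_Q)-\psi(x-b_Q-p_Q))$. Then
$$f_Q(x)\le r_Q(x)\,\psi(x-b_Q),\qquad r_Q(x)\le2\lambda p_Q,\qquad\int r_Q=2p_Q.$$
Given $\theta$, two distinct bars are both chosen with probability at most $r_Qr_{Q'}$, each evaluated at its own parameter. For bars in different trees, this follows from independence. For non-nested bars in one tree, both choices require that their lowest common ancestor be visited and not chosen. This event has probability $\psi(x-b)^2$ for some $b\le\min\{b_Q,b_{Q'}\}$, and the two choices are independent given it. The joint probability is thus $f_Qf_{Q'}/\psi(x-b)^2\le r_Qr_{Q'}$. Averaging over $\theta$ gives at most $2\lambda p_Q\cdot2p_{Q'}$. ∎

We finish with tree rounding in the style of Garg, Konjevod, and Ravi [GKR00].

*Proof of Theorem 11.* For each level and orientation, solve the following LP. It has a variable $z_v\ge0$ for every node of the tree, with $z_{\mathrm{root}}=1$, and maximizes the total value of the leaves. At every internal node $v$, it has two kinds of constraints:

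- for every point, the children of $v$ containing it in their interior have total value at most $z_v$;
- for every group, its leaves below $v$ have total value at most $z_v$.

The LP has polynomial size. The prefixes of the addresses in Lemma 12 give an integral solution. Hence, for some origin, level and orientation, the LP value is $\Omega(\mathrm{OPT}/\lambda^2)$.

Starting at the root, apply Lemma 13 independently at every chosen node $v$, with weights $z_u/z_v$ on its children $u$. (Polynomially many random bits simulate this with negligible error.) The chosen leaves are consistent, so we can seat every group that has a chosen leaf.

A leaf $f$ is chosen with probability between $z_f/(16e^2)$ and $z_f$. Distinct leaves $f,f'$ with lowest common ancestor $v$ are both chosen with probability at most $4\lambda z_fz_{f'}/z_v$.

Fix a group. Let $y$ be the total value of its leaves and $Y$ the number of them that are chosen. Each leaf has at most $\lambda+1$ proper ancestors, so the group constraints give
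$$\mathbb EY\ge\frac{y}{16e^2},\qquad\mathbb EY^2\le\big(1+4\lambda(\lambda+1)\big)y.$$
For $y>0$, it follows that $\Pr[Y\ge1]\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(y/\lambda^2)$. Summing over the groups, the best seating found has expected size $\Omega(\mathrm{OPT}/\lambda^4)$. ∎

## 5 Future Directions

Under the randomized assumption of Corollary 10(b), the best ratio is $(\log\log g)^{\Theta(1)}$, but the exponent remains open between 1 and 4. Our algorithm loses two logarithmic factors in Lemma 12 and two in the rounding, and either loss might be reduced.

The algorithm also relies on equal sizes, which ensure that wider blocks are shorter. It would be interesting to know whether a ratio polynomial in $\log\log n$ is possible for $n$ arbitrary rectangles with bag constraints.

Finally, our hard instances use very elongated blocks of many shapes. The exact threshold is open already when each group must sit in a single row or a single column.
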